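\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rss}{\hat\theta^{\mathrm{RSS}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Alemma}{Auxiliary Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Two Penalty Weights Suffice for\\ Robust Self-Supervised Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Saberi et al.\ for Robust Self-Supervised (RSS) training on a mixture of two isotropic Gaussians in $\R^d$, with $m$ labeled samples and $n$ unlabeled samples from a shifted distribution. The idea is that only two values of the penalty weight are needed. With weight zero, a reflection argument shows that the labeled data alone attains the rate $(d/m)^{3/4}$. With a large weight, RSS essentially returns the principal component of the unlabeled data. One test on the labeled mean chooses between the two. The proof needs no Lagrangian duality, Rademacher complexity or sample splitting. Both tuning parameters are given in closed form, and neither requires the size of the shift. The non-robust bound follows at once, with its exponent improved from $1/4$ to $1/2$.
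\end{abstract}

\section{Introduction}

Unlabeled samples are cheap, but they seldom come from exactly the population on which a classifier will be used. \citet{saberi} proposed RSS training as a way to benefit from them nonetheless. It minimizes an adversarially robust loss on the labeled samples, plus $\lambda$ times a penalty that keeps the decision boundary away from the unlabeled ones. Their main result (Theorem 4.1 there) concerns a symmetric mixture of two Gaussians. It says that, for suitable data-dependent parameters, the usual rate $\sqrt{d/m}$ gains a factor of roughly $(\alpha+\sqrt{d/(2n+m)})^{1/2}$, where $\alpha$ measures the shift.

The aim of this paper is to prove that result without analyzing any trade-off between the two terms of the objective. Consider the line spanned by the top eigenvector of the unlabeled sample covariance. If it passes within about $\sqrt{d/m}$ of the true mean, then it is a good direction, and a large $\lambda$ makes RSS adopt it. If it does not, then $\alpha+\sqrt{d/n}$ must be at least of order $\sqrt{d/m}$. In that case the claimed rate is no better than $(d/m)^{3/4}$, and $\lambda=0$ already achieves it.

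Sections \ref{sec:prior}--\ref{sec:notation} cover earlier work, our contributions and notation. Section \ref{sec:problem} recalls the bound to be proved, Section \ref{sec:method} specifies the parameters, and Section \ref{sec:theory} states the guarantees. Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\subsection{Prior Works}
\label{sec:prior}

\citet{schmidt} used the two-Gaussian model to show that robust learning can require many more labels than standard learning. \citet{carmon}, \citet{alayrac} and \citet{zhai} showed that unlabeled data can replace those labels, and \citet{deng} allowed that data to be out of domain. The procedure of \citet{zhai} takes a direction from the unlabeled samples and a sign from the labeled ones, which is what RSS does at our large weight.

The only earlier proof of the RSS bound that we know is that of \citet{saberi}. It first passes to a constrained problem by appealing to strong duality, a step that needs further justification because neither the sphere nor the losses are convex. It then bounds the Rademacher complexity of the feasible set through contraction, a second Lagrangian relaxation and a quadratic program on the sphere. A separate lemma on truncated Gaussian integrals shows that the optimal classifier is feasible, at a constraint level that involves $\alpha$. Finally, the denominator $2n+m$ is obtained by moving half of the labeled samples into the unlabeled set.

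The closest idea to ours is due to \citet{tifrea}, who showed that, without shift, switching between a supervised and a spectral estimator attains the minimax rate in this model. Their switch is an oracle that knows the signal-to-noise ratio, and they do not study RSS. Choosing an estimator by a preliminary test goes back to \citet{bancroft}, and \citet{chakraborty} choose adaptively between source-based and target-based procedures in transfer clustering. Our exponential moment inequality is a variant of the \emph{central condition}, whose role in fast rates is developed by \citet{vanerven}. We verify it by pairing each point with its mirror image, as in classical two-point symmetrization. Our eigenvector estimate is the familiar variational proof of a bound of \citet{davis} type; see \citet{vu}.

\subsection{Main Contributions}

(i) Theorem \ref{thm:robust} proves the robust bound of \citet{saberi} for all $m$, $n$, $d$, $\alpha$ and $\gamma$, with explicit dependence on the model parameters. It applies to the penalized estimator itself, trained on the two samples as given.

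(ii) Definition \ref{def:rule} gives formulas for $\lambda$ and $\gamma'$ that use only the samples and the prescribed $\gamma$ and $\delta$.

(iii) Theorem \ref{thm:nonrobust} derives the non-robust bound (their Theorem 4.2) in a few lines and with a better exponent.

\subsection{Notation and Definitions}
\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. Classifiers are $h_\theta=\mathrm{sign}\ip{\theta}{\cdot}$, with $\theta$ in the unit sphere $\Theta\subset\R^d$. The zero-one loss is $\ell(X,y;\theta)=\mathbf 1(y\ip{\theta}{X}\le0)$, and its robust version for a cost $c$ is
\[
\phi_\gamma(X,y;\theta)=\sup_{z\in\R^d}\ \ell(z,y;\theta)-\gamma c(z,X).
\]
As in \citet{saberi}, the cost is $\|z-X\|$ on labeled points and $\|z-X\|^2$ on unlabeled points. Since $X$ lies at distance $|\ip{\theta}{X}|$ from the decision boundary, the two robust losses are
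\begin{align}
\phi_\gamma(X,y;\theta)&=\rho(y\ip{\theta}{X}),\qquad \rho(x)=\min\{1,\max\{0,1-\gamma x\}\},\nonumber\\
\phi_{\gamma'}(X',h_\theta(X');\theta)&=\max\{0,1-\gamma'\ip{\theta}{X'}^2\}.\label{eq:unlabeledloss}
\end{align}

\section{Problem Definition}
\label{sec:problem}

The labeled set $S_0=\{(X_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from $P_0$, under which $y$ is a uniform sign and $X\mid y\sim\mathcal N(y\mu_0,\sigma_0^2I)$. Independently, the unlabeled set $S_1=\{X'_j\}_{j=1}^n$ is drawn i.i.d.\ from $\frac12\mathcal N(\mu_1,\sigma_1^2I)+\frac12\mathcal N(-\mu_1,\sigma_1^2I)$. After absorbing a constant into $\alpha$, the shift assumption reads
\[
\|\mu_1-\mu_0\|\le\alpha,\qquad|\sigma_1-\sigma_0|\le\alpha .
\]
Put $Z_i=y_iX_i$, so that the $Z_i$ are independent copies of $Z\sim\mathcal N(\mu_0,\sigma_0^2I)$. The robust risk, its empirical version and the robust excess risk are
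\[
L(\theta)=\E\rho(\ip{\theta}{Z}),\qquad
\hat L(\theta)=\frac1m\sum_{i=1}^m\rho(\ip{\theta}{Z_i}),\qquad
\Ex(\theta)=L(\theta)-\min_\Theta L .
\]
The non-robust risk is $R(\theta)=\E_{P_0}\ell(X,y;\theta)$. An RSS estimator is any
\begin{equation}
\label{eq:rss}
\rss\in\argmin_{\theta\in\Theta}\Big\{\hat L(\theta)+\frac\lambda n\sum_{j=1}^n\phi_{\gamma'}(X'_j,h_\theta(X'_j);\theta)\Big\}.
\end{equation}
Theorem 4.1 of \citet{saberi} asserts that, given $\gamma$ and $\delta$, one can compute $\lambda,\gamma'\ge0$ from the samples so that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:target}
\Ex(\rss)\le\mathcal O\left(\gamma\sqrt{\frac{2d}m\left(\alpha(\|\mu_0\|^2+\sigma_0^2)+\sqrt{\frac{2d}{2n+m}}+\sqrt{\frac{2\log(1/\delta)}{2n+m}}\right)}+\sqrt{\frac{2\log(1/\delta)}m}\right).
\end{equation}
We read $\mathcal O(\cdot)$ as the original proof does. It absorbs factors depending on $\|\mu_0\|$ and $\sigma_0$ (the right side is otherwise not invariant under a change of units). It also identifies $\log(2/\delta)$ with $\log(1/\delta)$, which amounts to keeping $\delta$ bounded away from $1$.

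\section{Proposed Method: Choosing the Weight by One Test}
\label{sec:method}

From $S_1$ we form $\hat\Sigma=\frac1n\sum_jX'_jX_j'^{\top}$, a unit top eigenvector $v$, and the gap $g$ between the two largest eigenvalues ($g=\hat\Sigma$ if $d=1$). From $S_0$ we form
\[
\hat\mu=\frac1m\sum_iZ_i,\qquad
\hat\sigma^2=\frac1{(m-1)d}\sum_i\|Z_i-\hat\mu\|^2,\qquad
B=\max_i\|Z_i\|,
\]
with $\hat\sigma=0$ if $m=1$. Throughout, $t=\log(10/\delta)$ and $r=\sqrt{(d+t)/m}$.

\begin{definition}[Two-Weight Rule]
\label{def:rule}
Set
\[
\gamma'=\frac1{\max_j\|X'_j\|^2},\qquad
\Lambda=\frac{2m\gamma^2B^2}{\gamma'g},\qquad
\lambda=\begin{cases}\Lambda&\text{if }\dist(\hat\mu,\R v)<6\hat\sigma r,\\0&\text{otherwise.}\end{cases}
\]
These quantities are almost surely finite unless $\mu_1=0$ and $\sigma_1=0$. In that case every $X'_j$ vanishes, and we set $\lambda=0$ and $\gamma'=1$.
\end{definition}

With this $\gamma'$, the truncation in \eqref{eq:unlabeledloss} is never active on $S_1$. Up to an additive constant, the objective in \eqref{eq:rss} is therefore exactly
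\begin{equation}
\label{eq:quadratic}
\hat L(\theta)+\lambda\gamma'\big(v^\top\hat\Sigma v-\theta^\top\hat\Sigma\theta\big).
\end{equation}

\section{Theoretical Guarantees and Generalization Bounds}
\label{sec:theory}

If $\mu_0=0$, all classifiers have the same risk. If $\sigma_0=0$, then $\hat L=L$ and the rule picks $\lambda=0$. The excess risks vanish in both cases, so we assume $\mu_0\ne0$ and $\sigma_0>0$, and define
\[
K=\frac{\|\mu_0\|}{\sigma_0}+\frac{\sigma_0}{\|\mu_0\|},\qquad
\varepsilon=\frac\alpha{\sigma_0}+K\sqrt{\frac{d+t}{2n+m}} .
\]

\begin{theorem}
\label{thm:robust}
Let $m,n,d\ge1$, $\alpha\ge0$, $\gamma>0$ and $\delta\in(0,1)$, and choose $\lambda,\gamma'$ by Definition \ref{def:rule}. With probability at least $1-\delta$, every minimizer in \eqref{eq:rss} satisfies
\begin{equation}
\label{eq:main}
\Ex(\rss)\lesssim\gamma\sigma_0K\sqrt{\frac{d\varepsilon}m}+\sqrt{\frac tm}.
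\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Since $\sqrt{d+t}\le\sqrt d+\sqrt t$, the theorem gives \eqref{eq:target}, with a constant that is polynomially bounded in $\|\mu_0\|^{\pm1}$ and $\sigma_0^{\pm1}$. The same estimator also controls the ordinary classification error, and $\gamma$ needs no tuning for this.

\begin{theorem}
\label{thm:nonrobust}
Take $\gamma=1$ in Theorem \ref{thm:robust}. There is a constant $C_0$, depending only on $\|\mu_0\|$ and $\sigma_0$, such that with probability at least $1-\delta$,
\[
R(\rss)-\min_\Theta R\le C_0\left(\sqrt{\frac{d\varepsilon}m}+\sqrt{\frac tm}\right).
\]
\end{theorem}

With the variances and the norms of the means treated as constants, Theorem 4.2 of \citet{saberi} is the same bound with $(d\varepsilon/m)^{1/4}$ as its first term. It follows from ours because an excess risk is at most $1$ and $\min\{1,x^{1/2}\}\le x^{1/4}$. We do not track how $C_0$ depends on the signal-to-noise ratio.

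\section{Conclusion}
\label{sec:conclusion}

The RSS bound for isotropic mixtures follows from the behavior of the estimator at two extreme weights, together with a test that detects a harmful shift. Our statements concern global minimizers, and we make no claim about the cost of computing them. We also do not treat the non-isotropic extension of \citet[Theorem 4.4]{saberi}, where the principal component need not be the optimal direction. It would be interesting to know how much an intermediate weight can gain over the better of the two extremes.

\appendix

\section{Auxiliary Facts and Definitions}
\label{app:facts}

We use the following standard facts, in which $t\ge1$.

\begin{itemize}
\item[(F1)] Suppose a function of $m$ independent variables changes by at most $b/m$ when one of them is replaced. Then it exceeds its mean by more than $b\sqrt{t/(2m)}$ with probability at most $e^{-t}$ \citep{mcdiarmid}.

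\item[(F2)] Each of the events $\chi^2_k>k+2\sqrt{kt}+2t$ and $\chi_k^2<k-2\sqrt{kt}$ has probability at most $e^{-t}$ \citep[Lemma 1]{laurent}.

\item[(F3)] For $0<h\le1$, the sphere $\Theta$ contains an $h$-net of at most $(3/h)^d$ points. An $m\times d$ standard Gaussian matrix $G$ satisfies $\E\|G\|\le\sqrt m+\sqrt d$ \citep[Corollary 4.2.13 and Theorem 7.3.1]{vershynin}.

\item[(F4)] If $\E e^{\ip{x}{X'}}\le e^{s^2\|x\|^2/2}$ for all $x\in\R^d$, and $n\ge d+t$, then $\|\hat\Sigma-\E\hat\Sigma\|\lesssim s^2\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$ \citep[Theorem 6.5]{wainwright}.
\end{itemize}

Dividing the features and $\alpha$ by $\sigma_0$, and multiplying $\gamma$ by $\sigma_0$, leaves $\lambda$, the objective \eqref{eq:rss} and both sides of \eqref{eq:main} unchanged. \emph{From now on we therefore take $\sigma_0=1$.} Write $\mu_0=Mu$ with $M>0$ and $\|u\|=1$, so that $K=M+1/M$ and $1+M^2=KM\le K^2$. The rule does not depend on the sign of $v$, so we take $\ip{u}{v}\ge0$ and set
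\[
w=\sqrt{1-\ip{u}{v}^2},\qquad D=\dist(\mu_0,\R v)=Mw .
\]

Let $U$ be uniform on $[0,1/\gamma]$ and let $\xi\sim\mathcal N(0,1)$ be independent of $U$. Then $\rho(x)=\Pr(U\ge x)$, and hence $L(\theta)=\Pr(U+\xi\ge M\ip{\theta}{u})$. The density $q$ of $U+\xi$ is continuous, with $0<q\le\min\{\gamma,1\}$. Thus $L$ is $\gamma M$-Lipschitz, it is minimized at $u$, and
\begin{equation}
\label{eq:excess}
\Ex(\theta)=\int_{M\ip{\theta}{u}}^Mq(x)\,dx\le\min\{\gamma,1\}\,M\,(1-\ip{\theta}{u}).
\end{equation}

\section{Proof of Theorems}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Since $\Ex\le1$, we may assume $m\ge20t$. We may also assume that the unlabeled samples do not all vanish.\footnote{If $\mu_1=0$ and $\sigma_1=0$, then $\lambda=0$ and $\varepsilon\ge\alpha\ge1$. So \eqref{eq:main} follows from Auxiliary Lemma \ref{lem:zero} when $d\le m$, and from $\Ex\le2\gamma M$ when $d>m$.}
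We have $m\|\hat\mu-\mu_0\|^2\sim\chi_d^2$ and $k\hat\sigma^2\sim\chi^2_k$, where $k=(m-1)d\ge16t$. By (F2), outside an event of probability $3e^{-t}$,
\begin{equation}
\label{eq:test}
|\dist(\hat\mu,\R v)-D|\le\|\hat\mu-\mu_0\|\le2r,\qquad\tfrac12\le\hat\sigma\le2 .
\end{equation}
By a union bound, \eqref{eq:test} and the conclusions of Auxiliary Lemmas \ref{lem:zero}, \ref{lem:large} and \ref{lem:eigen} hold together with probability at least $1-10e^{-t}=1-\delta$. We work on this event. It covers both weights, whichever one the test selects. Using Auxiliary Lemma \ref{lem:eigen} when $n\ge m$, and the definition of $r$ when $n<m$, we get
\begin{equation}
\label{eq:min}
\min\{D,r\}\lesssim\varepsilon .
\end{equation}

\emph{Suppose the test selects $\lambda=0$.} Then $D\ge3r-2r=r$ by \eqref{eq:test}, so $\sqrt{d/m}\le r\lesssim\varepsilon$ by \eqref{eq:min}. Auxiliary Lemma \ref{lem:zero} gives
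\[
\Ex(\rss)\lesssim\gamma K(d/m)^{3/4}+\sqrt{t/m}\lesssim\gamma K\sqrt{d\varepsilon/m}+\sqrt{t/m}.
\]

\emph{Suppose the test selects $\lambda=\Lambda$.} Then $D\le12r+2r=14r$ by \eqref{eq:test}, so $D\lesssim\varepsilon$ by \eqref{eq:min}. Hence $w\le\sqrt w=\sqrt{D/M}\lesssim K\sqrt\varepsilon$. Since $1-\ip{u}{v}\le w^2$, inequality \eqref{eq:excess} gives
\[
\Ex(v)\le\min\{\gamma,1\}\,Dw\le14\big(\gamma w\sqrt{d/m}+\sqrt{t/m}\big)\lesssim\gamma K\sqrt{d\varepsilon/m}+\sqrt{t/m}.
\]
Finally, $\Ex(\rss)\le\Ex(v)+4\sqrt{t/m}$ by Auxiliary Lemma \ref{lem:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonrobust}]
We have $R(\theta)=\Pr(\xi\ge M\ip{\theta}{u})$. So $R(\theta)-\min_\Theta R$ is the integral in \eqref{eq:excess} with $q$ replaced by the standard normal density, which is at most $1$. It is therefore at most $\Ex(\theta)/\min_{[-M,M]}q$. This minimum is positive and depends only on the original $\|\mu_0\|$ and $\sigma_0$. Now apply Theorem \ref{thm:robust}.
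\end{proof}

\section{Auxiliary Lemmas}

For $\theta\in\Theta$, let $f_\theta(z)=\rho(\ip{\theta}{z})-\rho(\ip{u}{z})$, so that $\E f_\theta(Z)=\Ex(\theta)$.

\begin{Alemma}[Reflection]
\label{lem:reflect}
If $\theta\in\Theta$ and $0<\beta\le M/(2\gamma)$, then
\[
\E e^{-\beta f_\theta(Z)}\le1-\tfrac14\beta\,\Ex(\theta)+\tfrac14\E\big[(\beta f_\theta(Z))^6\big].
\]
\end{Alemma}

\begin{proof}
Assume $\theta\ne u$, and let $T$ be the reflection that exchanges $\theta$ and $u$. Let $p$ be the density of $Z$, and put $a=a(z)=M\ip{u-\theta}{z}$ and $x=x(z)=\beta f_\theta(z)$. Then $x(Tz)=-x(z)$ and $p(Tz)=e^{-a}p(z)$. Pairing each point of the half-space $H=\{a>0\}$ with its mirror image gives
\[
\beta\,\Ex(\theta)=\int_Hx\,(1-e^{-a})\,p,\qquad
1-\E e^{-\beta f_\theta(Z)}=\int_H(1-e^{-x})(1-e^{x-a})\,p .
\]
On $H$ we have $0\le x\le a/2$, because $\rho$ is nonincreasing and $\gamma$-Lipschitz. So $1-e^{x-a}\ge1-e^{-a/2}\ge\frac12(1-e^{-a})$. Also $1-e^{-x}\ge\frac12(x-x^6)$, as one sees separately for $x\le1$ and $x>1$. The second integrand is thus at least $\frac14[x(1-e^{-a})-x^6]\,p$, and the claim follows.
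\end{proof}

\begin{Alemma}[Weight zero]
\label{lem:zero}
With probability at least $1-e^{-t}$, every minimizer $\hat\theta$ of $\hat L$ on $\Theta$ satisfies $\Ex(\hat\theta)\lesssim\gamma K(d/m)^{3/4}+\sqrt{t/m}$.
\end{Alemma}

\begin{proof}
Let $h=d/m$. We may assume $h\le1$, since $\Ex\le2\gamma M$ by \eqref{eq:excess}. Define
\[
W(\theta)=\tfrac14\Ex(\theta)-\frac1m\sum_if_\theta(Z_i).
\]
Because $\hat L(\hat\theta)\le\hat L(u)$, we have $\Ex(\hat\theta)\le4\sup_\Theta W$. By (F1) with $b=2$, it suffices to show that $\E\sup_\Theta W\lesssim\gamma Kh^{3/4}$.

Take $\beta=h^{1/6}/(2\gamma K)\le M/(2\gamma)$. We have $|f_\theta(Z)|\le\gamma|Y|$, where $Y=\ip{u-\theta}{Z}$ is Gaussian with $\E Y^2\le4(1+M^2)\le4K^2$. Any Gaussian variable satisfies $\E Y^6\le15(\E Y^2)^3$, so $\E[(\beta f_\theta(Z))^6]\le15h$. Auxiliary Lemma \ref{lem:reflect} and independence now give
\[
\E e^{\beta mW(\theta)}\le e^{15mh/4}\le e^{4d}\qquad\text{for each }\theta\in\Theta.
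\]
By Jensen's inequality, on the $h$-net $N$ of (F3),
\[
\E\max_NW\le\frac{4d+\log|N|}{\beta m}\le2\gamma Kh^{5/6}\Big(4+\log\frac3h\Big)\lesssim\gamma Kh^{3/4}.
\]
By Cauchy--Schwarz, $W$ is Lipschitz with constant at most $\gamma(2M+\|G\|/\sqrt m)$, where $G$ has rows $Z_i-\mu_0$. By (F3), passing from $N$ to $\Theta$ adds at most $\gamma(2M+2)h\lesssim\gamma Kh^{3/4}$ to the expectation.
\end{proof}

\begin{Alemma}[Large weight]
\label{lem:large}
Let $m\ge20t$. With probability at least $1-5e^{-t}$, every minimizer $\hat\theta$ of \eqref{eq:quadratic} with $\lambda=\Lambda$ satisfies $L(\hat\theta)\le L(v)+4\sqrt{t/m}$.
\end{Alemma}

\begin{proof}
Let $v'$ be whichever of $\pm v$ is nearer to $\hat\theta$. Then
\[
v^\top\hat\Sigma v-\hat\theta^\top\hat\Sigma\hat\theta\ge g\,(1-\ip{\hat\theta}{v}^2)\ge\tfrac g2\|\hat\theta-v'\|^2 .
\]
Comparing the values of \eqref{eq:quadratic} at $\hat\theta$ and at $v$ therefore gives
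\begin{equation}
\label{eq:compare}
\hat L(\hat\theta)+m\gamma^2B^2\|\hat\theta-v'\|^2\le\hat L(v)\le1 .
\end{equation}
As $v$ is independent of $S_0$, (F1) shows that $|\hat L-L|\le\sqrt{t/m}$ at both $v$ and $-v$, except with probability $4e^{-t}$. Also $B\ge M$ unless $\ip{u}{Z_i}<M$ for every $i$, which has probability $2^{-m}\le e^{-t}$. Outside these events, $L$ and $\hat L$ are both $\gamma B$-Lipschitz, so by \eqref{eq:compare} each changes by at most $1/\sqrt m$ between $\hat\theta$ and $v'$. Hence
\[
L(\hat\theta)\le\hat L(\hat\theta)+3\sqrt{t/m}\le\hat L(v)+3\sqrt{t/m}\le L(v)+4\sqrt{t/m}.\qedhere
\]
\end{proof}

\begin{Alemma}[Principal direction]
\label{lem:eigen}
With probability at least $1-e^{-t}$, we have $D\lesssim\alpha+K\sqrt{(d+t)/n}$.
\end{Alemma}

\begin{proof}
Since $D\le M\le K$, we may assume $\alpha\le M$ and $n\ge d+t$. Let $A=\mu_0\mu_0^\top+\sigma_1^2I$. Then $\|\E\hat\Sigma-A\|=\|\mu_1\mu_1^\top-\mu_0\mu_0^\top\|\le3M\alpha$. Moreover $\E e^{\ip{x}{X'}}=\cosh(\ip{x}{\mu_1})\,e^{\sigma_1^2\|x\|^2/2}$, so (F4) applies with $s^2=\|\mu_1\|^2+\sigma_1^2\lesssim1+M^2=KM$. Thus, with probability at least $1-e^{-t}$,
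\[
\|\hat\Sigma-A\|\lesssim M\big(\alpha+K\sqrt{(d+t)/n}\big).
\]
We have $u^\top\hat\Sigma u\le v^\top\hat\Sigma v$, and the nonzero eigenvalues of $uu^\top-vv^\top$ are $\pm w$. Therefore
\[
M^2w^2=u^\top Au-v^\top Av\le\Tr\big[(A-\hat\Sigma)(uu^\top-vv^\top)\big]\le2w\,\|\hat\Sigma-A\|,
\]
and so $D=Mw\le2\|\hat\Sigma-A\|/M$.
\end{proof}

\end{document}
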